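\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\F{{\mathbb F}}
\def\e{{\mathbf e}}
\def\W{{\mathcal W}}
\def\A{{\mathcal A}}
\def\N{{\mathcal N}}
\def\M{{\mathcal M}}
\def\mk{{\mathcal{MK}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Matrix-Kummer laws and chiral band matrices]{Matrix-Kummer laws and the band centre of wide chiral random band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Hermitian block tridiagonal matrices with zero diagonal blocks and independent $r\times r$ real, complex or quaternion Gaussian off-diagonal blocks. The number of blocks tends to infinity first, and then $r\to\infty$ with fixed parity. We prove that at normalized energies of order $r^{-2}$ the density of states and the smallest non-negative Lyapunov exponent have explicit scaling limits, which depend on the parity of $r$. In the complex case both limits are expressed through the Painlev\'e III function of the two-dimensional Ising model. The independence property of Wishart and matrix-Kummer distributions reduces the problem to a confluent hypergeometric function of matrix argument. Its asymptotics in large rank is our first main result, and the spectral limit theorem is the second.
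\end{abstract}

\maketitle

\section{Introduction}

In 1953 Dyson computed the density of states of a chain with independent Gamma couplings and found that it is singular at zero energy, \cite{Dy}. His calculation works because the random map $x\mapsto Y/(1+x)$, with $Y$ Gamma distributed, has a Kummer stationary law, see \cite{Fo21}. Hamza and Vallois \cite{HV} completed this map to an independence property, called the HV property. Ko{\l}odziejek and Piliszek \cite{KP} carried the property over to Wishart and matrix-Kummer distributions, and showed that their version forces the scale parameter to be a multiple of the identity. This restriction is exactly the isotropy of a Gaussian band matrix, and it is our point of departure.

Let $A_1,A_2,\ldots$ be independent $r\times r$ random matrices, and let $H_L$ be the Hermitian matrix with $L\times L$ blocks whose only non-zero blocks are
\begin{equation}\label{H}
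(H_L)_{n,n+1}=A_n,\qquad (H_L)_{n+1,n}=A_n^*,\qquad 1\le n<L.
\end{equation}
Such a matrix is called chiral. Its density of states is the limiting eigenvalue distribution as $L\to\infty$. Its inverse localization length $\gamma(E)$ is the smallest non-negative Lyapunov exponent of the eigenvalue equation at energy $E$.

For Gaussian band matrices of width $r$ with non-zero diagonal blocks, bulk localization sets in at about $r^2$ sites, \cite{YY,Dr}. The corresponding level spacing is $r^{-2}$. In a chiral matrix the density of states itself is expected to depart from the semicircle law at this distance from zero. Brouwer, Mudry and Furusaki \cite{BMF} predicted that it behaves like $1/|E\log^3E|$ for odd $r$ and like $|E^{\beta-1}\log E|$ for even $r$, where $\beta$ is the Dyson index. For weak disorder and white noise models, formulas at fixed $r$ and their asymptotics at zero were derived in \cite{TBFM} and \cite{GT}, which are the closest predecessors of this paper. Thick wires were studied through a supersymmetric sigma model in \cite{AM}. Rigorous results cover $r=1$, \cite{KV}, and the single energy $E=0$, \cite{Sh}. Recently the non-chiral white noise Schr\"odinger operator with $r$ channels has been solved: see \cite{FL,Fy} for its density of states, including the edge at large $r$, and \cite{Gr} for its Lyapunov spectrum.

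We determine the whole profile, on the scale $r^{-2}$, of both the density of states and the localization length. To our knowledge neither limit was known before. The answer is simplest for complex entries. Let $\eta$ be the positive solution on $(0,\infty)$ of the Painlev\'e III equation
\begin{equation}\label{eta}
(z\partial_z)^2\log\eta=z^2(\eta^2-\eta^{-2}),\qquad \eta(z)\sim-z\log z\ \ (z\to0),\qquad \eta(\infty)=1,
\end{equation}
continued analytically in $z$. This is the function which describes the spin correlations of the near-critical Ising model, \cite{WMTB,MTW}.

\begin{theorem}\label{ising}
Let the entries of the blocks $A_n$ be independent circular complex Gaussian variables of variance $1/(2r)$. Let $\rho_r$ be the density of states, of total mass one, and $\gamma_r$ the inverse localization length. Put
$$\rho_\pm(x)=\frac1\pi\re\,\eta\big(e^{i\pi/4}\sqrt{8x}\,\big)^{\pm2}.$$
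If $r\to\infty$ through even integers (sign $+$) or odd integers (sign $-$), then, locally uniformly in $x>0$,
$$\rho_r(x/r^2)\to\rho_\pm(x),\qquad 4r\,\gamma_r(x/r^2)\to\frac{x\rho_\pm(x)}{\int_0^x\rho_\pm(y)\,dy}.$$
\end{theorem}

Theorem \ref{main} gives the corresponding limits for real, complex and quaternion entries, and for a one-parameter deformation of the Gaussian law which interpolates between the two parities. There the limit is given by an explicit series. In all these cases the limiting inverse localization length is a multiple of the logarithmic slope of the limiting integrated density of states.

The distributions and the model are introduced in Section \ref{s2}. In Section \ref{s3} we express the spectral quantities at fixed $r$ through the normalizing constant $\Psi$ of the matrix-Kummer law. Section \ref{s4} contains the first main result, the limit of $\Psi$ in large rank. It is applied in Section \ref{s5} to prove the spectral limit theorems. Open questions are collected in Section \ref{s6}.

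\section{The matrix Kummer distribution and the chain}\label{s2}

Let $\F$ be the real, complex or quaternion numbers, let $\beta=\dim_\R\F$, and put $\theta=\beta/2$. Let $\Omega_+$ be the cone of positive definite Hermitian $r\times r$ matrices over $\F$, and $\e$ the identity. Dimensions and multiplicities are counted over $\F$, $\tr$ is the real part of the trace, and $\det$ of a Hermitian matrix is the product of its eigenvalues. When complex scalars are needed, we regard a matrix over $\F$ as a real matrix and complexify it. This only multiplies multiplicities by $\beta$.

Put $\kappa=1+\theta(r-1)$. For $p>\theta(r-1)$ and $\Sigma\in\Omega_+$, the Wishart law $\W(p,\Sigma)$ has density $\Gamma_r(p)^{-1}(\det\Sigma)^p(\det y)^{p-\kappa}e^{-\tr\Sigma y}$ on $\Omega_+$, see \cite{FK}. For $t>0$ define
\begin{equation}\label{Psi}
\Psi(p,q;t)=\frac1{\Gamma_r(p)}\int_{\Omega_+}(\det x)^{p-\kappa}\det(\e+x)^{-q}e^{-t\tr x}\,dx.
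\end{equation}
The normalized integrand is the density of the matrix-Kummer law $\mk(p,q-p,t\e)$. If $Y\sim\W(p,\e)$ and $Y'\sim\W(q,\e)$ are independent, then conditioning on either of them gives
\begin{equation}\label{sym}
t^{rp}\Psi(p,q;t)=\E\, e^{-\tr(YY')/t}=t^{rq}\Psi(q,p;t).
\end{equation}

Let $\A(p)$ be the law on $GL_r(\F)$ whose density with respect to Haar measure is proportional to $\det(A^*A)^pe^{-\tr A^*A}$. It is invariant under $A\mapsto A^*$ and under unitary multiplication on either side, and $AA^*\sim\W(p,\e)$. For $p=\theta r$ the entries of $A$ are independent centred Gaussian variables with $\E|A_{ij}|^2=\theta$.

We need the following consequence of the HV property. For $\F=\R$ it follows from \cite[Section 3]{KP}. The proof uses the bi-Wishart density of \cite[Section 6]{KP}.

\begin{lemma}\label{hv}
Let $p,q>\theta(r-1)$. If $X\sim\mk(q,p-q,t\e)$ and $A\sim\A(p)$ are independent, then $t^{-1}A^*(\e+X)^{-1}A\sim\mk(p,q-p,t\e)$.
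\end{lemma}

\begin{proof}
The law of this matrix is unitarily invariant, and its eigenvalues are those of $U=t^{-1}(\e+X)^{-1/2}AA^*(\e+X)^{-1/2}$. Given $X$, we have $U\sim\W(p,t(\e+X))$. So the density of $(X,U)$ is proportional to $(\det x)^{q-\kappa}(\det u)^{p-\kappa}e^{-t\tr(x+u+xu)}$. It remains to integrate over $x$.
\end{proof}

From now on the blocks in \eqref{H} are independent, with $A_n\sim\A(p)$ for odd $n$ and $A_n\sim\A(q)$ for even $n$, where $p,q>\theta(r-1)$. Let $\lambda_i$ be the ordered eigenvalues of $H_L$, and $\psi_i=(\psi_i(n))_{n\le L}$ orthonormal eigenvectors. The vector $((-1)^n\psi_i(n))_n$ is an eigenvector for $-\lambda_i$. We consider two symmetric measures, the density of states and the boundary spectral measure:
\begin{equation}\label{Nmu}
N=\lim\frac1{rL}\E\sum_i\delta_{\lambda_i},\qquad \mu=\lim\E\sum_i|\psi_i(L)|^2\delta_{\lambda_i}.
\end{equation}
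These are weak limits along even $L$. Their existence is part of Proposition \ref{transforms}.

For a solution of $A_n\psi(n+1)+A_{n-1}^*\psi(n-1)=E\psi(n)$, the vector $(A_n\psi(n+1),\psi(n))$ is sent to the next one by
$$T_n(E)=\begin{pmatrix}EA_n^{-1}&-A_n^*\\A_n^{-1}&0\end{pmatrix}.$$
These matrices preserve the standard skew-Hermitian form, and $\log\|T_n\|$ has all moments. So their Lyapunov exponents, per step, are of the form $\pm\gamma^{(j)}(E)$ with $\gamma^{(1)}\ge\dots\ge\gamma^{(r)}\ge0$. We put $\gamma=\gamma^{(r)}$.

Almost surely $\sum_n\|A_n\|^{-1}=\infty$. By Carleman's criterion \cite[Chapter VII]{Be}, the half-line operator $H_\infty$ is then essentially self-adjoint on finitely supported vectors.

\section{HV property and spectral quantities}\label{s3}

In this section $r$, $p$ and $q$ are fixed. The first formula below extends the one in \cite{Dy}. Its white noise counterpart, which involves the matrix GIG law, is in \cite{TBFM,GT}.

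\begin{proposition}\label{transforms}
The limits \eqref{Nmu} exist and, for $t>0$,
\begin{align}
r\int\log(t+\lambda^2)\,N(d\lambda)&=-(\partial_p+\partial_q)\log\Psi(p,q;t),\label{logN}\\
q\int\frac{t}{t+\lambda^2}\,\mu(d\lambda)&=-t\partial_t\log\Psi(p,q;t)-r(p-q).\label{stmu}
\end{align}
\end{proposition}

\begin{proof}
Let $X_1=0$ and $X_{n+1}=t^{-1}A_n^*(\e+X_n)^{-1}A_n$. The successive Schur complements of $\sqrt t+iH_L$ are $\sqrt t(\e+X_n)$. Hence
\begin{equation}\label{schur}
\det(t+H_L^2)=t^{rL}\prod_{n\le L}\det(\e+X_n)^2,\qquad t\,(t+H_L^2)^{-1}_{LL}=(\e+X_L)^{-1}.
\end{equation}

Starting instead from $X_1=x\ge0$ amounts to adding $\sqrt t\,x$ to the first diagonal block. Fix the parity of $L$ and reverse the order of the sites. Then $t^{-1/2}(\e+X_L)^{-1}$ has the law of the $(1,1)$ block of $(\sqrt t+iH_L'+\sqrt t\,x^{(L)})^{-1}$. Here $H'$ is a chain of the same kind and $x^{(L)}$ is $x$ placed at site $L$. These inverses have norm at most $t^{-1/2}$. For finitely supported $\xi$ and large $L$ they send $(\sqrt t+iH'_\infty)\xi$ to $\xi$, and such vectors are dense. So the inverses converge strongly, uniformly in $x$, to a limit which does not depend on $x$.

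Taking $x$ independent of the chain with law $\mk(q,p-q,t\e)$, we conclude from Lemma \ref{hv} that $X_{2n}$ converges in law to $\mk(p,q-p,t\e)$ and $X_{2n+1}$ to $\mk(q,p-q,t\e)$. Since $X_{n+1}\le A_n^*A_n/t$, the means of $\log\det(\e+X_n)$ converge as well. By \eqref{sym} their two limits are $-\partial_q\log(t^{rp}\Psi)$ and $-\partial_p\log(t^{rp}\Psi)$.

The measures in \eqref{Nmu} have bounded second moments, and the transforms in the statement determine a symmetric measure. So \eqref{schur} gives the existence of the limits and \eqref{logN}. Finally, substituting $x=y/t$ in \eqref{Psi} shows that $t\partial_t\log\Psi=-rp+q\,\E\tr X(\e+X)^{-1}$ for $X\sim\mk(p,q-p,t\e)$. This gives \eqref{stmu}.
\end{proof}

Through the Thouless formula, \eqref{logN} determines only the sum of the Lyapunov exponents. To isolate the smallest one we integrate by parts along an isospectral flow which changes the boundary weight of a single pair of eigenvectors. For $r=1$ such flows go back to Moser \cite{Mo}, and the underlying link between spectral weights and Gibbs measures appears in \cite{DE,Sp}. The exact exponents of \cite{Gr} are obtained in a different way, from stationary laws.

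\begin{lemma}\label{flow}
Let $L$ be even and let $\varphi$ be continuous with compact support in $(0,\infty)$. For every $i$,
\begin{equation}\label{virial}
\E\,\varphi(\lambda_i)\Big[1-2|\psi_i(1)|^2+2q\big(|\psi_i(L)|^2-|\psi_i(1)|^2\big)\log|\psi_i(1)|^2\Big]=0.
\end{equation}
\end{lemma}

\begin{proof}
The spectrum is almost surely simple. Indeed, the discriminant is a polynomial, and it is non-zero when the even blocks vanish and the odd ones are generic. We work on the open set of invertible blocks with simple spectrum. We may assume $\lambda=\lambda_i>0$, and write $\psi=\psi_i$.

\smallskip\noindent\textbf{Step 1.}
Let $F$ be the spectral projection of $H=H_L$ for $\{\lambda,-\lambda\}$. Its blocks $F_{nm}$ vanish for odd $n-m$, and $F_{nn}=2\psi(n)\psi(n)^*$. Write $F=F_<+F_0+F_>$ for its lower, diagonal and upper block parts, and put $K=F_>-F_<$. The matrix $[K,H]$ is Hermitian and equals $[H,F_0]+2[H,F_<]$. The last term has no blocks on or above the diagonal. So $\dot H=[K,H]$ is the vector field
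$$V:\qquad \dot A_n=A_nF_{n+1,n+1}-F_{nn}A_n.$$
Its flow is isospectral, and it is complete because $\|F\|=1$. Along the flow we may take $\dot\psi=K\psi$. Thus $\dot\psi(1)=(\e-F_{11})\psi(1)$ and
\begin{equation}\label{V1}
V\log|\psi(1)|^2=2-4|\psi(1)|^2.
\end{equation}

\smallskip\noindent\textbf{Step 2.}
We show that $V$ preserves Haar measure on $GL_r(\F)^{L-1}$. For a matrix $a$, let $\ell_n^a$ and $\rho_n^a$ be the divergence free fields $\dot A_n=aA_n$ and $\dot A_n=A_na$, with $\ell_L^a=\rho_0^a=0$. Let $\mathfrak p$ and $\mathfrak k$ be bases of the Hermitian and the anti-Hermitian matrices, orthonormal for $\tr a^*b$.

For $a\in\mathfrak p$ the field $\rho_{n-1}^a+\ell_n^a$ is $\dot H=Ha^{(n)}+a^{(n)}H$. Therefore $(\rho_{n-1}^a+\ell_n^a)\log\lambda=\tr(aF_{nn})$. We have $V=\sum_n\sum_{a\in\mathfrak p}\tr(aF_{nn})(\rho_{n-1}^a-\ell_n^a)$, and fields acting on different blocks commute. Hence
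$$\operatorname{div}V=\sum_{n=1}^L\sum_{a\in\mathfrak p}\big((\rho_{n-1}^a)^2-(\ell_n^a)^2\big)\log\lambda.$$
The Casimir operator $\sum_{\mathfrak p}(\ell_n^a)^2-\sum_{\mathfrak k}(\ell_n^a)^2$ of the invariant form $\tr ab$ does not change when $\ell_n$ is replaced by $\rho_n$. So we may replace $\mathfrak p$ by $\mathfrak k$ in the last display. For $a\in\mathfrak k$ the field $\rho_{n-1}^a-\ell_n^a$ generates unitary conjugations of $H$, and so annihilates $\log\lambda$. Thus $\operatorname{div}V=0$.

\smallskip\noindent\textbf{Step 3.}
Let $w$ be the density of $(A_n)_{n<L}$ with respect to Haar measure. The flow preserves $\sum\tr A_n^*A_n$, and $V\log\det A_n^*A_n=4(|\psi(n+1)|^2-|\psi(n)|^2)$. Orthogonality of the eigenvectors for $\pm\lambda$ gives $\sum(-1)^n|\psi(n)|^2=0$. It follows that
\begin{equation}\label{V2}
V\log w=4q\big(|\psi(L)|^2-|\psi(1)|^2\big).
\end{equation}
Let $I$ be a compact interval containing the support of $\varphi$. For $\lambda\in I$ the transfer matrices give
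\begin{equation}\label{apriori}
0\le-\log|\psi(1)|^2\le\log(CL)+2\sum_{n<L}\max_{E\in I}\log\|T_n(E)\|.
\end{equation}
So $\varphi(\lambda)\log|\psi(1)|^2\,w$ is Haar integrable, and by Step 2 its integral is constant along the flow. The right sides of \eqref{V1} and \eqref{V2} are bounded, so we may differentiate under the integral. The result is \eqref{virial}.
\end{proof}

\begin{lemma}\label{decay}
For $\varphi$ as above and $L\to\infty$ through even integers,
$$\frac1L\E\sum_i\varphi(\lambda_i)|\psi_i(L)|^2\log|\psi_i(1)|^2\to-2\int\varphi\gamma\,d\mu.$$
\end{lemma}

\begin{proof}
Let $I\subset(0,\infty)$ be a compact interval containing the support of $\varphi$. Write $A_{L-1}=a\hat A$ with $a^2=\tr A_{L-1}^*A_{L-1}$. The variable $a^2$ is Gamma distributed and independent of $\hat A$, so $\log a^2$ has a bounded density. Put $Y=\hat A\hat A^*$ and
$$g=(E-H_{L-1})^{-1}_{L-1,L-1},\qquad h=(E-H_{L-1})^{-1}_{1,L-1}.$$

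\smallskip\noindent\textbf{Step 1.}
We use spectral averaging. First order perturbation theory gives $d\lambda_i/d\log a^2=\lambda_i|\psi_i(L)|^2$. A point $E$ outside the spectrum of $H_{L-1}$ is an eigenvalue of $H_L$ exactly when $E/a^2$ is an eigenvalue of $\hat A^*g\hat A$, with the same multiplicity. So at most $r$ pairs $(i,a)$ satisfy $\lambda_i=E$. Changing variables from $a$ to $\lambda_i$, we get
\begin{equation}\label{average}
\E\sum_i|\psi_i(L)|^2\,\mathbf 1\{\lambda_i\in S\}\le C\,\E\operatorname{Leb}(S)
\end{equation}
for every random set $S\subset I$ determined by $A_1,\dots,A_{L-2},\hat A$. The constant does not depend on $L$.

\smallskip\noindent\textbf{Step 2.}
Fix $E\in I$. The matrices $g_n=(E-H_n)^{-1}_{nn}$ satisfy $g_{n+1}^{-1}=E-A_n^*g_nA_n$. Averaging over the radial part of $A_n$ shows that this matrix has an eigenvalue in $(-\eps,\eps)$ with probability $O(\eps)$, uniformly in $n$. So the $g_n$ exist almost surely, and the laws of $g$ and of $g^{-1}$ are tight. Solving the eigenvalue equation from the left end gives
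$$\binom{h^{-1}}{gh^{-1}}=T_{L-2}\cdots T_1\binom{E\e}{\e}.$$

We apply the multiplicative ergodic theorem \cite{Ru}. The range of $\binom{E\e}{\e}$ has dimension $r$, so it contains a non-zero vector of growth rate at most $\gamma(E)$. Any rate below $\gamma(E)$ is negative, and a non-zero vector of that range with such a rate would make $E$ an eigenvalue of $H_\infty$. By Fubini's theorem this has probability zero for almost every $E$. For such $E$ the range is almost surely transversal to the space of rates below $\gamma(E)$, which is the limit of the corresponding singular subspaces. So the least singular value of the displayed matrix has growth rate $\gamma(E)$. By tightness of $g$,
\begin{equation}\label{hrate}
L^{-1}\log\|h\|\to-\gamma(E)\quad\text{in probability, for almost every }E.
\end{equation}

\smallskip\noindent\textbf{Step 3.}
For an invertible Hermitian $g$ and a unit vector $\xi$, let $\zeta(Y,g,\xi)$ be the minimum of $|\xi^*v|$ over unit vectors $v$ with $Ygv\in\R v$. If $\zeta=0$, then the vectors $(gY)^j\xi$, $0\le j<r$, are dependent. This is the vanishing of a homogeneous real polynomial in the Hermitian matrix $Y$.

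That polynomial is not zero. To see this, take a basis which is orthogonal for the form $g^{-1}$. After small circular or hyperbolic rotations in coordinate planes, all coordinates of $\xi$ are non-zero. There is a Hermitian $Y$ for which $gY$ is diagonal in this basis with distinct real entries, and for it the vectors are independent.

So $\zeta>0$ almost surely for each fixed $(g,\xi)$. Since $\zeta$ is lower semicontinuous, Fatou's lemma shows that $\mathbb P(\zeta\le\eps)\to0$ as $\eps\to0$, uniformly on compact sets of $(g,\xi)$. Now let $\xi$ be a top right singular vector of $h$. Then $|hv|\ge\|h\|\,|\xi^*v|$, and $Y$ is independent of $(g,h)$.

Fix $\eps>0$. Let $S$ consist of those $E\in I$ which are eigenvalues of $H_{L-1}$, or for which some unit eigenvector $v$ of $Yg$ has $|L^{-1}\log|hv|+\gamma(E)|>\eps$. By \eqref{hrate} and tightness, $\mathbb P(E\in S)\to0$ for almost every $E$. Thus $\E\operatorname{Leb}(S)\to0$.

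\smallskip\noindent\textbf{Step 4.}
Give a realization together with an index $i$ the weight $|\psi_i(L)|^2\mathbf 1\{\lambda_i\in I\}$. This defines a measure of mass at most $r$. By \eqref{average}, the event $\lambda_i\in S$ has measure $o(1)$. So have the events $|\psi_i(L)|<e^{-\eps L}$ and $\|A_{L-1}^{\pm1}\|>e^{\eps L}$.

Outside these events take $E=\lambda_i$ and $v=A_{L-1}\psi_i(L)$. Then $a^2Ygv=Ev$ and $\psi_i(1)=hv$, so $|L^{-1}\log|\psi_i(1)|+\gamma(\lambda_i)|\le3\eps$. The bound \eqref{apriori} gives uniform integrability. Hence we may replace $L^{-1}\log|\psi_i(1)|^2$ by $-2\gamma(\lambda_i)$. Finally, $\gamma$ is bounded on $I$, and by \eqref{average} the measures converging to $\mu$ have uniformly bounded densities there. So their integrals of $\varphi\gamma$ converge.
\end{proof}

\begin{proposition}\label{gamma}
On $(0,\infty)$ we have $r\,dN=4q\gamma\,d\mu$. Moreover, for every $E$, $\gamma(E)$ is the limit of the averages of $\gamma$ over $[E-\eps,E+\eps]$.
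\end{proposition}

\begin{proof}
Sum \eqref{virial} over $i$ and divide by $L$. We have $\sum_i|\psi_i(1)|^2=r$ and, by concavity, $-\sum_i|\psi_i(1)|^2\log|\psi_i(1)|^2\le r\log L$. So Lemma \ref{decay} gives the first claim.

Each sum $\gamma^{(1)}+\dots+\gamma^{(j)}$ is the restriction to $\R$ of a finite subharmonic function, being a decreasing limit of normalized means of logarithms of norms of exterior powers, as in \cite{CS}. Locally it is a harmonic function plus a logarithmic potential. The average of $\log|\cdot-z|$ over $[E-\eps,E+\eps]$ is at least $\log|E-z|-C$, with $C$ absolute. Dominated convergence gives the second claim.
\end{proof}

\section{Differential equations and the limit of large rank}\label{s4}

We now study $\Psi$ for complex parameters. For $0\le k\le r$ put
\begin{gather*}
\nu=p-q,\qquad \sigma_k=k-\frac r2-\frac{\nu}{2\theta},\qquad b_k=k(r-k+1)\big(p-\theta(k-1)\big),\\
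f_k=k\big(\nu+\theta(r-k)\big)=\theta\Big(\frac r2+\frac\nu{2\theta}\Big)^2-\theta\sigma_k^2.
\end{gather*}
The next lemma is obtained by Aomoto's method \cite{Ao}; see \cite{FR} for related systems.

\begin{lemma}\label{ode}
The function $\Psi$ extends to an entire function of $(p,q,\log t)$. For $\re p>\theta(r-1)$ it is the component $Z_0$ of a solution of
\begin{equation}\label{system}
(t\partial_t+f_l)Z_l=Z_{l+1}+t\,(lZ_l+b_lZ_{l-1}),\quad 0\le l\le r,\qquad Z_{-1}=Z_{r+1}=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $a=p-\theta(r-1)$ and
\begin{equation}\label{weight}
w(x)=\prod_{i<j}|x_i-x_j|^{2\theta}\prod_{j=1}^rx_j^{a-1}(1+x_j)^{-q}e^{-tx_j},\qquad J_l=\int_{\R_+^r}x_1\cdots x_l\,w.
\end{equation}
Then $\Psi$ is $J_0$ divided by its value at $q=0$, $t=1$. For $l\ge1$ let $J_l^+=\int x_1^2x_2\cdots x_l\,w$. Clearly $-\partial_tJ_l=lJ_l^++(r-l)J_{l+1}$.

Expand $\int\partial_{x_1}\big(x_1(1+x_1)x_2\cdots x_l\,w\big)=0$, and symmetrize the term with denominator $x_1-x_j$ in $x_1$ and $x_j$. It contributes $\theta J_l$ if $j\le l$, and $\theta(J_{l-1}+2J_l)$ if $j>l$. We obtain
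$$tJ_l^+=\big(p-\theta(l-1)\big)J_{l-1}+\big(1+\nu+\theta(r-l)-t\big)J_l.$$
Hence $Z_l=(-t)^lJ_l\,r!/(r-l)!$ solves \eqref{system}.

The system continues $\Psi$ holomorphically to the tube $\{\re p>\theta(r-1)\}$ in the space $\C^3$ of $(p,q,\log t)$. By \eqref{sym}, $\Psi$ extends to the union of this tube with $\{\re q>\theta(r-1)\}$. Bochner's theorem \cite[Theorem 2.5.10]{Ho} says that a holomorphic function on a connected open tube extends to its convex hull, which here is $\C^3$.
\end{proof}

Let $\im\nu\ne0$. The exponents $-f_k$ of \eqref{system} at $t=0$ then have distinct imaginary parts. So there is a Frobenius basis of solutions. Their components $Z_0$ are $t^{-f_k}F_k(t)$, where $F_k$ is entire and $F_k(0)=1$.

To describe $F_k$, put $\sigma=\sigma_k$ and
\begin{equation}\label{d}
d_m(i)=m-\theta i(i+2\sigma),
\end{equation}
so that $d_m(i)=m+f_{k+i}-f_k$. Write the coefficient of $t^{m-f_k}$ in $Z_{k+l}$ as $M_m(l)\prod_{-k\le j<l}d_m(j)$. We may take $M_0\equiv1$, since $d_0(0)=0$. For $m\ge1$ put $\pi_m(i)=\prod_{-k\le j<i}(1-1/d_m(j))$. Then \eqref{system} expresses $M_m(l)-M_m(l+1)$ through $M_{m-1}$, and $M_m(r-k+1)=0$. Summation gives
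\begin{equation}\label{rec}
M_m(l)=\sum_{i\ge l}\frac{(k+i)\pi_m(i)}{d_m(i)}M_{m-1}(i)+\sum_{i\ge l-1}\frac{b_{k+i+1}\pi_m(i)}{d_m(i)d_m(i+1)}M_{m-1}(i).
\end{equation}
Here $-k\le i\le r-k$ and $b_{r+1}=0$. We have $F_k(t)=\sum_mM_m(-k)t^m$.

\begin{lemma}\label{connect}
If $\im\nu\neq0$, then $\Psi(p,q;t)=\sum_{k=0}^rC_kt^{-f_k}F_k(t)$, where
\begin{equation}\label{Ck}
C_k=\frac{\Pi_k\Pi_{r-k}}{\Pi_r}\prod_{j=0}^{k-1}\frac{\Gamma(\theta(1-2\sigma_k+j))}{\Gamma(p-j\theta)}\prod_{j=0}^{r-k-1}\frac{\Gamma(\theta(1+2\sigma_k+j))}{\Gamma(q-j\theta)}
\end{equation}
and $\Pi_k=\prod_{j=1}^k\Gamma(j\theta)/\Gamma(\theta)$.
\end{lemma}

\begin{proof}
For $\re p>\theta(r-1)$ an expansion of this form exists, with coefficients holomorphic in each of the regions $\pm\im\nu>0$. By analytic continuation it suffices to compute $C_k$ when $|\re\sigma_k|<1/2$ and $\re p$, $\re q$ are large. In that case $\re f_k>\re f_l$ for $l\ne k$, so $C_k=\lim_{t\downarrow0}t^{f_k}\Psi$.

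Integrate the weight \eqref{weight} over $x_1>\dots>x_r$, and substitute $x_i=y_i/t$ for $i\le k$. We have $x_i-x_j\le x_i$ for $i\le k<j$, and $|(1+x_i)^{-q}|\le|x_i^{-q}|$. So dominated convergence applies, and the limit is the product of the Laguerre and Selberg integrals, see \cite[Chapter 4]{Fo}. Over ordered variables, with $\Delta$ the Vandermonde product and $\alpha_\pm=\theta(1\pm2\sigma_k)$, they are
\begin{align*}
\int|\Delta(y)|^{2\theta}\prod_{j=1}^ky_j^{\alpha_--1}e^{-y_j}\,dy&=\Pi_k\prod_{j=0}^{k-1}\Gamma(\alpha_-+j\theta),\\
\int|\Delta(x)|^{2\theta}\prod_{j=1}^{r-k}x_j^{a-1}(1+x_j)^{-q}\,dx&=\Pi_{r-k}\prod_{j=0}^{r-k-1}\frac{\Gamma(a+j\theta)\Gamma(\alpha_++j\theta)}{\Gamma(q-j\theta)}.
\end{align*}
Both converge absolutely because $\re\alpha_\pm>0$. Dividing by $\Pi_r\prod_{j<r}\Gamma(a+j\theta)$ gives \eqref{Ck}.
\end{proof}

We now define the limit object. For $\sigma\in\C\setminus\R$ and $d_m$ as in \eqref{d}, let $\M_0\equiv1$ and
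$$\M_m(l)=\sum_{i\ge l-1}\frac{\M_{m-1}(i)}{d_m(i)d_m(i+1)}\prod_{j=-\infty}^{i-1}\Big(1-\frac1{d_m(j)}\Big),\qquad l\in\Z\cup\{-\infty\}.$$
Put $\mathcal F_\sigma(s)=\sum_{m\ge0}\M_m(-\infty)(s/\theta^2)^m$. Define $w_n(\sigma)$, $n\in\Z$, by $w_0=1$ and $w_{n+1}/w_n=R(\sigma+n)$, where
$$R(\sigma)=\frac{\Gamma(-\alpha)\Gamma(\theta-\alpha)}{\Gamma(\alpha)\Gamma(\theta+\alpha)},\qquad\alpha=\theta(1+2\sigma).$$
In particular $w_{\pm1}=R(\pm\sigma)$. For $s$ on the Riemann surface $\widetilde\C$ of the logarithm, set
\begin{equation}\label{tau}
\tau_\sigma(s)=\Lambda(\sigma)\sum_{n\in\Z}w_n(\sigma)\,s^{\theta(\sigma+n)^2}\mathcal F_{\sigma+n}(s),\qquad\Lambda(\sigma)=\Gamma(\theta+2\theta\sigma)\Gamma(\theta-2\theta\sigma).
\end{equation}

We need real $\sigma$, where the denominators in \eqref{rec} are not under control. We reach the real axis with the following theorem of Levinson, \cite{Le}, \cite[Chapter VII]{Ko}.

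\smallskip
\emph{Let $M\ge e$ be decreasing on $(0,b)$, with $\int_0^b\log\log M<\infty$. The functions which are holomorphic in a rectangle $\{|\re z|<a,\ |\im z|<b\}$, and bounded there by $M(|\im z|)$ off the real axis, are uniformly bounded on each compact subset of the rectangle.}
\smallskip

Let $Q=\{|\re\sigma|<1,\ |\im\sigma|<1\}$ and $B_r=(\theta r/2)^3$. Choose integers $k=k(r)$ with $k-r/2$ bounded. For $\sigma\in Q$, $|\omega-1|<1/2$ and $s\in\widetilde\C$ put
\begin{equation}\label{scaling}
\delta=k-\frac r2-\sigma,\quad p=\theta\Big(\frac{1+\omega}2r+\delta\Big),\quad q=\theta\Big(\frac{1+\omega}2r-\delta\Big),\quad t=\frac s{B_r}.
\end{equation}
Then $\sigma_k=\sigma$. Define
\begin{equation}\label{taur}
\tau^{(r)}(\sigma,\omega,s)=\frac{\Lambda(\sigma)}{C_k}\,(\omega s)^{\theta\sigma^2}\,t^{f_k}\,\Psi(p,q;t).
\end{equation}
By \eqref{Ck}, for large $r$ the factor $\Lambda/C_k$ is holomorphic, and it is positive for real $\sigma$ and $\omega$. So $\tau^{(r)}$ is holomorphic in all its variables. The following is our first main result.

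\begin{theorem}\label{limit}
Let $\beta\in\{1,2,4\}$. The series \eqref{tau} converges for $\sigma\in Q\setminus\R$. Its sum extends holomorphically to $Q\times\widetilde\C$ and is even in $\sigma$. As $r\to\infty$,
$$\tau^{(r)}(\sigma,\omega,s)\to\tau_\sigma(\omega s)$$
locally uniformly in $\sigma\in Q$, $|\omega-1|<1/2$ and $s\in\widetilde\C$.
\end{theorem}

\begin{proof}
Let $\eps=|\im\sigma|>0$, and let $\log s$ stay in a compact set. Constants depend only on this set, on $\beta$ and on the bound for $k-r/2$. By Lemma \ref{connect},
\begin{equation}\label{finite}
\tau^{(r)}=\Lambda(\sigma)(\omega s)^{\theta\sigma^2}\sum_{n=-k}^{r-k}W_nF_{k+n}(t),\qquad W_n=\frac{C_{k+n}}{C_k}t^{\theta n(n+2\sigma)}.
\end{equation}

\smallskip\noindent\textbf{Step 1.}
Consider \eqref{d} and \eqref{rec} for the index $k+n$, so that $\sigma$ is replaced by $\sigma+n$. For $m\ge1$ we have $|d_m(i)|\ge\eps$, because $d_m(0)=m$ and $|\im d_m(i)|=2\theta|i|\eps$. Also
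$$\re d_m(i)=-\theta(i-i_1)(i-i_2),\qquad i_1,i_2\in\R,\quad |i_1-i_2|\ge2\sqrt{m/\theta}.$$
At most four integers are at distance less than $1$ from a root. Over the other integers $\sum1/|d_m(i)|\le C$. For $m\ge2$, one of any two consecutive integers is at distance at least $1/2$ from both roots, and there $|d_m|\ge c\sqrt m$. Therefore, uniformly in $n$ and $m\geq1$,
$$\sum_i\frac1{|d_m(i)|}\le\frac C\eps,\qquad|\pi_m(i)|\le\frac C{\eps^4},\qquad\sum_i\frac1{|d_m(i)d_m(i+1)|}\le\frac C{\eps^2\sqrt m}.$$

Since $|b_l|\le Cr^3$, the second sum in \eqref{rec} is at most $C\eps^{-6}r^3m^{-1/2}\|M_{m-1}\|_\infty$. The first sum is at most $C\eps^{-5}r\|M_{m-1}\|_\infty$, which implies the same bound when $m\le C'r^2$. If $m>C'r^2$ with $C'$ large, then $|d_m(i)|\ge m/2$ on the range of summation, and the first sum is at most $C\eps^{-4}r^2m^{-1}\|M_{m-1}\|_\infty$. In all cases induction gives
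\begin{equation}\label{Mbound}
B_r^{-m}\|M_m\|_\infty\le(C\eps^{-6})^m/\sqrt{m!}.
\end{equation}

Now fix $n$, $m$ and $\sigma$, and let $r\to\infty$. The first sum in \eqref{rec} is $o(B_r^m)$, and $b_{k+n+i+1}/B_r\to\omega/\theta^2$ for each $i$. By induction and dominated convergence, $B_r^{-m}M_m(l)\to(\omega/\theta^2)^m\M_m(l)$. The same holds for $l=-k-n$, with $\M_m(-\infty)$ in the limit. By \eqref{Mbound}, $F_{k+n}(t)\to\mathcal F_{\sigma+n}(\omega s)$.

\smallskip\noindent\textbf{Step 2.}
Let $n\ge0$, $\sigma'=\sigma+n$ and $\alpha=\theta(1+2\sigma')$. From \eqref{Ck},
$$\frac{W_{n+1}}{W_n}=R(\sigma')\,t^\alpha\prod_X\frac{\Gamma(X+\theta+\theta\sigma')}{\Gamma(X-\theta\sigma')},$$
where $X$ runs through the three numbers $\theta(r/2+\delta)$, $\theta(r/2-\delta)$ and $\omega\theta r/2$. For fixed $n$, Stirling's formula gives the limit $R(\sigma')(\omega s)^\alpha$.

Each Gamma ratio has the form $\Gamma(z+\alpha)/\Gamma(z)$, with $|z|,|z+\alpha|\le Cr$, with $\re(z+\alpha)\ge cr$, and with $\im\alpha$ bounded. Let $j=\max(0,\lfloor\re\alpha\rfloor)$, and write the ratio as $z(z+1)\cdots(z+j-1)\,\Gamma(z+\alpha)/\Gamma(z+j)$. This shows that its modulus is at most $C^{n+1}r^{\re\alpha}$. By the reflection formula,
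$$|R(\sigma')|\le C\eps^{-2}\,\big|\Gamma(\alpha)\Gamma(\theta+\alpha)\Gamma(1+\alpha)\Gamma(1-\theta+\alpha)\big|^{-1}.$$
The last factor decays faster than exponentially in $n$. Hence $|W_{n+1}/W_n|\le C\eps^{-2}/(n+1)$.

Replacing $(k,\sigma)$ by $(r-k,-\sigma)$ exchanges $p$ with $q$ and $W_n$ with $W_{-n}$. So for all $n$,
\begin{equation}\label{Wbound}
|W_n|\le(C\eps^{-2})^{|n|}/|n|!,\qquad W_n\to w_n(\sigma)(\omega s)^{\theta n(n+2\sigma)}.
\end{equation}

\smallskip\noindent\textbf{Step 3.}
Expand \eqref{finite} as a double series in $n$ and $m$. By \eqref{Mbound} and \eqref{Wbound}, the sum of the moduli of its terms is at most
\begin{equation}\label{major}
\exp(C\eps^{-12}),
\end{equation}
uniformly in $r$. The same bound holds for \eqref{tau}, and $\tau^{(r)}\to\tau_\sigma(\omega s)$ for non-real $\sigma$ by dominated convergence. Apply Levinson's theorem to the functions of $\sigma$ indexed by $(r,\omega,s)$. It shows that the $\tau^{(r)}$ are locally uniformly bounded, and Vitali's theorem gives the extension and the convergence. By \eqref{sym}, the replacement made in Step 2 leaves \eqref{taur} unchanged. So the limit is even in $\sigma$.
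\end{proof}

\begin{lemma}\label{small}
Let $\sigma\in[0,1/2]$, $\alpha=\theta(1-2\sigma)$ and $\tilde\tau(s)=s^{-\theta\sigma^2}\tau_\sigma(s)$. There is $c>0$ such that the following hold as $s\to0$ with $|\arg s|\le\pi$. All the estimates may be differentiated in $\log s$.
\begin{enumerate}
\item If $\sigma=1/2$, then $\tilde\tau(s)=-\Gamma(2\theta)(\log s+c_0)+O(|s|^c)$, where $c_0=-2\Gamma'(1)-2\Gamma'(\theta)/\Gamma(\theta)$.
\item If $\sigma<1/2$, then $\tilde\tau(s)=\Lambda(\sigma)+O(|s|^c)$. For $s>0$ and a constant $c_1$,
$$-\frac{\im\tilde\tau(se^{i\pi})}{\pi\Lambda(\sigma)}=O(s^{\alpha+c})+\begin{cases}\dfrac{\Gamma(\theta-\alpha)\,s^\alpha}{\Gamma(1+\alpha)\Gamma(\alpha)\Gamma(\theta+\alpha)},&\sigma>0,\\[3mm]\dfrac{(c_1-2\log s)\,s^\theta}{\Gamma(1+\theta)\Gamma(\theta)\Gamma(2\theta)},&\sigma=0.\end{cases}$$
\end{enumerate}
\end{lemma}

\begin{proof}
For non-real $\sigma$, the function $\tilde\tau$ is a series of monomials $s^{\theta n(n+2\sigma)+m}$. So is the jump $(\tilde\tau(se^{i\pi})-\tilde\tau(se^{-i\pi}))/2i$, in which all terms with $n=0$ cancel. For real $\sigma$ and $s>0$ the jump equals $\im\tilde\tau(se^{i\pi})$.

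Suppose that we remove from one of these series finitely many terms whose sum is holomorphic near a real point $\sigma_0$, and that all remaining exponents exceed $a$ at $\sigma_0$. In a small square around $\sigma_0$ the remainder is holomorphic. By \eqref{major} it is at most $|s|^a\exp(C\eps^{-12})$ for $|s|\le1$ and $|\arg s|\le2\pi$. By Levinson's theorem the remainder at $\sigma_0$ is $O(|s|^a)$. By Cauchy's estimate so are its derivatives in $\log s$.

For (1) remove the terms $(n,m)=(0,0),(-1,0)$ of $\tilde\tau$. Their sum is $\Gamma(2\theta-\alpha)\Gamma(\alpha)(1+R(-\sigma)s^\alpha)$, and $R(-\sigma)=-1-c_0\alpha+O(\alpha^2)$ as $\alpha\to0$.

For the first part of (2) remove the constant term of $\tilde\tau$. In the jump, the terms $(\pm1,0)$ are
$$\Lambda(\sigma)R(\pm\sigma)\sin(\pi\alpha_\pm)s^{\alpha_\pm}=-\frac{\pi\Lambda(\sigma)\Gamma(\theta-\alpha_\pm)\,s^{\alpha_\pm}}{\Gamma(1+\alpha_\pm)\Gamma(\alpha_\pm)\Gamma(\theta+\alpha_\pm)},\qquad\alpha_\pm=\theta(1\pm2\sigma).$$
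If $\sigma_0>0$, remove the term $(-1,0)$. If $\sigma_0=0$, remove both. Their poles then cancel and produce the logarithm.
\end{proof}

\section{Density of states and localization length at the band centre}\label{s5}

We can now prove the second main result. The Gaussian case is $\delta=0$. There $\sigma=0$ for even $r$ and $\sigma=1/2$ for odd $r$.

\begin{theorem}\label{main}
Let $\beta\in\{1,2,4\}$ and $\delta\in(-1,1)$. Consider the chain of Section \ref{s2} with $p=\theta(r+\delta)$ and $q=\theta(r-\delta)$, with density of states $N_r$ and inverse localization length $\gamma_r$. Let $r\to\infty$ with fixed parity, and let $\sigma$ be the distance from $r/2+\delta$ to $\Z$.

Then $\tau_\sigma$ has no zeros with $|\arg s|\le\pi$, and
$$\N_\sigma(s)=-\frac1\pi\,s\frac d{ds}\arg\tau_\sigma(se^{i\pi})$$
is positive, non-decreasing and analytic on $(0,\infty)$. With $E=\sqrt{s/B_r}$, locally uniformly in $s>0$,
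\begin{equation}\label{limits}
\frac{\beta r^2}4N_r([-E,E])\to\N_\sigma(s),\qquad\beta r\,\gamma_r(E)\to\frac{s\N_\sigma'(s)}{\N_\sigma(s)}.
\end{equation}
The first convergence also holds for all derivatives in $s$. As $s\to0$, with $\alpha=\theta(1-2\sigma)$,
\begin{equation}\label{asym}
\N_\sigma(s)\sim\begin{cases}\dfrac{2\,s^\theta|\log s|}{\Gamma(\theta)^2\Gamma(2\theta)},&\sigma=0,\\[3mm]\dfrac{\Gamma(\theta-\alpha)\,s^\alpha}{\Gamma(\alpha)^2\Gamma(\theta+\alpha)},&0<\sigma<1/2,\\[3mm](\log s)^{-2},&\sigma=1/2.\end{cases}
\end{equation}
Moreover, $s\N_\sigma'/\N_\sigma\to\alpha$ if $\sigma<1/2$, and $s\N_\sigma'/\N_\sigma\sim2/|\log s|$ if $\sigma=1/2$.
\end{theorem}

\begin{proof}
Choose $k$ with $k-r/2-\delta=\pm\sigma$. Our parameters are then those of \eqref{scaling} at $\omega=1$, and the sign is irrelevant because $\tau_\sigma$ is even. In these coordinates $\partial_\omega=\frac{\theta r}2(\partial_p+\partial_q)$. The logarithmic derivatives of $\tau^{(r)}/\Psi$ in $\omega$ and in $\log s$ are real and independent of $s$. So, at $\omega=1$ and for $|\arg s|<\pi$, Proposition \ref{transforms} gives
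\begin{align}
-\partial_\omega\log\tau^{(r)}&=\frac{\beta r^2}4\int\log(t+\lambda^2)\,N_r(d\lambda)+\text{a real constant},\label{one}\\
-s\partial_s\log\tau^{(r)}&=q\int\frac t{t+\lambda^2}\,\mu_r(d\lambda)+\text{a real constant}.\label{two}
\end{align}

By Lemma \ref{small}, $\tau_\sigma$ is not identically zero. The limit in Theorem \ref{limit} depends on $\omega$ and $s$ only through $\omega s$. So, away from the zeros of $\tau_\sigma$, both left sides converge locally uniformly on $\widetilde\C$ to the same function $\chi=-s\tau_\sigma'/\tau_\sigma$.

The right side of \eqref{one} is holomorphic for $|\arg s|<\pi$. Hence $\chi$ has no poles there, and $\tau_\sigma$ has no zeros there. It also has non-negative imaginary part in the upper half plane, and therefore so has $\chi$. At a zero $s_0$ of order $j$ with $\arg s_0=\pi$ we would have $\chi(s)\sim j|s_0|/(s-s_0)$, whose imaginary part is negative directly above $s_0$. So there is no such zero, and by conjugation there is none with argument $-\pi$.

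Thus, for large $r$, the left sides of \eqref{one} and \eqref{two} are holomorphic near any given compact part of the ray $\arg s=\pi$. On it their imaginary parts converge, with all derivatives, to $\pi\N_\sigma$. Stieltjes inversion gives the first limit in \eqref{limits}, together with
$$q\,s\frac d{ds}\mu_r([-E,E])\to\N_\sigma(s).$$
The asymptotics as $s\to0$ follow from Lemma \ref{small}. The function $\N_\sigma$ is non-decreasing as a limit of such functions. It is positive near zero by \eqref{asym}, and so it is positive everywhere.

Finally, Proposition \ref{gamma} gives
$$r\,s\frac d{ds}N_r([-E,E])=4\gamma_r(E)\,q\,s\frac d{ds}\mu_r([-E,E])$$
for almost every $s$ in the compact set. Both densities are continuous there, so the averaging property of $\gamma_r$ extends this to every $s$. The second limit in \eqref{limits} follows.
\end{proof}

For $\beta=2$ the limit satisfies a closed differential equation. Let $G$ be the Barnes function, $G(z+1)=\Gamma(z)G(z)$, and put $\mathcal T_\sigma=\tau_\sigma/(G(2+2\sigma)G(2-2\sigma))$. For non-real $\sigma$, \eqref{tau} becomes
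\begin{equation}\label{kiev}
\mathcal T_\sigma(s)=\sum_{n\in\Z}\frac{s^{(\sigma+n)^2}\mathcal F_{\sigma+n}(s)}{G(1+2\sigma+2n)G(1-2\sigma-2n)}.
\end{equation}
Hence $\mathcal T_\sigma$ has period $1$ in $\sigma$. Series of this shape were introduced for Painlev\'e tau functions in \cite{GIL}, and equation \eqref{toda} is their known bilinear relation, \cite{BS}. We derive it directly for our series.

\begin{proposition}\label{painleve}
Let $\beta=2$ and $\sigma\in[0,1/2]$. The function $u=\log(\mathcal T_{\sigma-1/2}/\mathcal T_\sigma)$ is real on $(0,\infty)$, tends to $0$ at $+\infty$, and satisfies
$$(s\partial_s)^2u=2\sqrt s\,\sinh2u,\qquad s\N_\sigma'(s)=\frac{\sqrt s}\pi\re\, e^{2u(se^{i\pi})}.$$
\end{proposition}

\begin{proof}
Let $\Psi_r$ denote $\Psi(r+\delta,r-\delta;t)$ in rank $r$. We first recall its Wronskian form, cf.\ \cite{FW}. Put
$$\phi_{ij}(t)=\int_0^\infty\!\!\int_0^\infty y^{i+\delta}z^{j-\delta}e^{-y-z-yz/t}\,dy\,dz.$$
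The Harish-Chandra--Itzykson--Zuber formula says that the unitary average of $e^{-\tr(YY')/t}$ is a constant times $t^{r(r-1)/2}\det[e^{-y_iz_j/t}]/(\Delta(y)\Delta(z))$, where $y$ and $z$ are the spectra. With \eqref{sym} and Andr\'eief's identity it shows that $t^{r(r+\delta)-r(r-1)/2}\Psi_r$ is a non-zero constant multiple of $D_r=\det[\phi_{ij}]_{0\le i,j<r}$. This extends to complex $\delta$ with $|\re\delta|<1$.

Integration by parts gives $\phi_{i+1,j}=(1+i+\delta-t\partial_t)\phi_{ij}$ and $\phi_{i,j+1}=(1+j-\delta-t\partial_t)\phi_{ij}$. So $D_r=\det[(t\partial_t)^{i+j}\phi_{00}]$, and Jacobi's identity gives $(t\partial_t)^2\log D_r=D_{r+1}D_{r-1}/D_r^2$. That is,
$$(t\partial_t)^2\log\Psi_r=c_r\,t\,\Psi_{r+1}\Psi_{r-1}/\Psi_r^2,$$
with $c_r$ independent of $t$.

Take first a non-real $\sigma\in Q$ with $0<\re\sigma<1/2$. Let $\delta=-\sigma$ and let $r$ be even. By \eqref{taur}, $\Psi_r$ is a constant multiple of $t^{-(r/2+\delta)^2}\tau^{(r)}(\sigma,1,B_rt)$. The same holds in ranks $r\pm1$ with $\sigma-1/2$ in place of $\sigma$. The second difference of $(r/2+\delta)^2$ in $r$ is $1/2$, and $B_{r\pm1}/B_r\to1$. By Theorem \ref{limit} all the functions in the resulting identity converge to non-zero limits, so its constant converges as well. We get
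\begin{equation}\label{toda}
(s\partial_s)^2\log\mathcal T_\sigma=-c\sqrt s\;\mathcal T_{\sigma-1/2}^2/\mathcal T_\sigma^2
\end{equation}
for some $c=c(\sigma)$. As $s\downarrow0$, by \eqref{kiev} the left side is asymptotic to
$$(1-2\sigma)^2R(-\sigma)s^{1-2\sigma}=-\frac{\Gamma(2\sigma)^2}{\Gamma(1-2\sigma)^2}s^{1-2\sigma},$$
while $\mathcal T_{\sigma-1/2}/\mathcal T_\sigma\sim s^{1/4-\sigma}\Gamma(2\sigma)/\Gamma(1-2\sigma)$. Thus $c=1$. By analyticity and periodicity, \eqref{toda} holds with $c=1$ for all real $\sigma$.

For real $\sigma$ and $s>0$, $\mathcal T_\sigma$ is non-negative by Theorem \ref{limit} and non-zero by Theorem \ref{main}. So $u$ is real and smooth on $(0,\infty)$. Subtracting \eqref{toda} from the same equation for $\sigma-1/2$ gives the equation for $u$. Taking imaginary parts in \eqref{toda} on the ray $\arg s=\pi$ gives the formula for $\N_\sigma'$.

In the variable $v=\log s$ we have $u''=2e^{v/2}\sinh2u$ on all of $\R$. If $uu'>0$ at some point, then $u$ blows up in finite time. So $|u|$ is non-increasing. A non-zero limit would force $|u|''\to\infty$, which is impossible. Hence $u\to0$.
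\end{proof}

\begin{proof}[Proof of Theorem \ref{ising}]
Let $u=\log(\mathcal T_{1/2}/\mathcal T_0)$. This is the function of Proposition \ref{painleve} for $\sigma=0$, and its negative is the one for $\sigma=1/2$. Put $z=4s^{1/4}$. Then $e^u$ satisfies the equation in \eqref{eta} and tends to $1$ at infinity. By Lemma \ref{small},
$$e^u=-z\big(\log(z/4)-\Gamma'(1)\big)\big(1+O(z^c)\big),\qquad z\to0.$$
The difference of the logarithms of two solutions of \eqref{eta} tends to zero at both ends and has no positive maximum. So the solution is unique, and $e^u=\eta(z)$.

The matrix in Theorem \ref{ising} is our $H_L$ with $p=q=r$, divided by $\sqrt{2r}$. So its energy $x/r^2$ corresponds to $s=x^2/4$, and $4(se^{i\pi})^{1/4}=e^{i\pi/4}\sqrt{8x}$. By Theorem \ref{main} and Proposition \ref{painleve},
$$\rho_r(x/r^2)\to\frac d{dx}\N_\sigma(x^2/4)=\rho_\pm(x).$$
Since $\N_\sigma(0+)=0$, the second limit in \eqref{limits} becomes the stated formula for $\gamma_r$.
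\end{proof}

\section{Concluding remarks}\label{s6}

The three regimes in \eqref{asym} have the form predicted in \cite{BMF,TBFM,GT}. At the other end, the series for $\eta$ in \cite{MTW} converges for large $\re z$ and shows that $\eta\to1$ there. So $\rho_\pm(x)\to1/\pi$ as $x\to\infty$, which is the value of the semicircle density at zero, and the limit of $4r\gamma_r$ tends to $1$. For $\beta=1,4$ the same matching suggests $\N_\sigma(s)\sim2\sqrt s/(\pi\theta)$. We have not proved this, and we know no closed equation for $\tau_\sigma$ in these two cases.

For $\beta=2$, Theorem \ref{limit} is a confluence along a chain of B\"acklund transformations. A related confluence between two types of Painlev\'e III is studied in \cite{BLMP}. The linear system \eqref{system} takes the place of the nonlinear equation, and this is why our argument covers all three values of $\beta$.

We used the law of the blocks in two essential places, Lemma \ref{hv} and formula \eqref{V2}. It is natural to ask whether Theorem \ref{ising} holds for other distributions of independent entries. Another open question is the joint limit in which the number of blocks $L$ is proportional to $r$.

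\end{document}
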